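\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bB}{\mathbb B}
\newcommand{\bK}{\mathbb K}
\newcommand{\bF}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
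\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Order barriers for discrete Riccati feedback in mean-field
linear quadratic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean-field linear quadratic (LQ) problem with constant coefficients and one
Brownian motion can be solved numerically by replacing it with a discrete-time
LQ problem. We determine how large the discrete problem must be for its Riccati
recursion to converge with order $p$, uniformly over the grid points and over an
open set of terminal weights. The discrete coefficients are arbitrary, except
that they are the same at every step and do not depend on the terminal weight.
Let $m$ be the original number of controls, and let $d_p=1,2,4,7,12,\dots$ be the
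Fibonacci numbers minus one. For almost all problems whose state dimension
reaches an explicit threshold depending on $p$ and $m$, order $p$ is attainable
if and only if each step has at least $md_p$ controls and $d_p$ noise variables.
For scalar problems with nondegenerate controlled diffusion, the least number of
controls is exactly $p$. We also show, again for almost all data above the
dimension threshold, that affine feedback needs $d_p$ noise variables per step to
reach strong order $p/2$, on any partition. In particular, for such data no
scheme of the size of the Euler scheme improves its strong order $1/2$.
\end{abstract}

\noindent{\bf Keywords:} Order barrier, mean-field linear quadratic optimal
control problem, difference Riccati equation, feedback control, iterated It\^o
integrals

\medskip
\noindent{\bf AMS 2020 subject classification:} 93E20, 49N10, 49M25, 65C30

\section{Introduction}

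This work asks how accurately a linear quadratic optimal control problem (LQ
problem, for short) for a mean-field stochastic differential equation can be
approximated by a discrete-time LQ problem of a given size.

Yong \cite{Yong} showed that the optimal control of such a problem is a feedback
determined by two Riccati equations. Wang \cite{Wang}, building on \cite{Wang0},
turned this into a numerical method in which each differential Riccati equation
is replaced by the dynamic programming recursion of an Euler-discretized LQ
problem. For step size $\tau$, the bounds in \cite{Wang} are $O(\sqrt\tau)$ for
the first Riccati equation and for the mean of the optimal pair, and $O(\tau)$
for the mean-square error of the pair. For the stochastic heat equation, Prohl
and Wang \cite{PW} obtain temporal strong order $1/2$ with multiplicative noise
and order $1$ with additive noise. The method is attractive because the
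recursion, being itself a control problem, preserves positivity and monotonicity
for every step size.

These results are upper bounds, and one may hope to improve them by choosing the
discrete problem better. Without noise this is cheap. The $s$-stage Gauss method
uses $s$ control vectors per step and has order $2s$ (see \cite{Hager,SS}).
Applied to the Hamiltonian system, it avoids the order-one barrier that Dieci and
Eirola \cite{DE} found for positivity-preserving integrators applied directly to
the Riccati equation. We show that with noise the number of controls must in
general grow exponentially with the order.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$\bF=\{\cF_t\}$. The state $x(\cdot)\in\R^n$ and the control $u(\cdot)\in\R^m$
are related by
\begin{equation}\label{sde}
\rd x=(Ax+\bar A\E x+Bu+\bar B\E u)\rd t+(Cx+\bar C\E x+Du+\bar D\E u)\rd W,
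\qquad x(0)=x_0\in\R^n,
\end{equation}
where all matrices are constant.

\smallskip
\noindent{\bf Problem (MF-LQ).} Over the space $L^2_\bF(0,T;\R^m)$ of
square-integrable adapted controls, minimize
\begin{align*}
&\E\int_0^T\big(\ip{Qx}{x}+\ip{\bar Q\E x}{\E x}+\ip{Ru}{u}
+\ip{\bar R\E u}{\E u}\big)\rd t\\
&\qquad+\E\ip{Gx(T)}{x(T)}+\ip{\bar G\E x(T)}{\E x(T)}.
\end{align*}

A \emph{model of size $(r,M)$} is a discrete-time mean-field LQ problem with $r$
scalar noise variables and $M$ scalar controls per step, whose coefficients do
not depend on the terminal weights (Definition \ref{model}). It is
\emph{stationary} if all its steps are alike. The Euler model has size $(1,m)$.
We measure the error of the first Riccati equation at all grid points, as in
\cite{Wang}, and uniformly over an open set of weights $G$. Put
\begin{equation}\label{dp}
d_0=0,\quad d_1=1,\quad d_p=d_{p-1}+d_{p-2}+1,\qquad
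n_p=d_{p+1}+m\lceil p/2\rceil .
\end{equation}
The numbers $d_p+1$ are Fibonacci numbers. Under the usual definiteness
assumption (A) below, we prove the following.
\begin{enumerate}
\item For $n\ge n_p$ and almost all coefficients, stationary models of size
$(r,M)$ can reach Riccati order $p$ if and only if
\[
M\ge md_p\qquad\text{and}\qquad r\ge d_p
\]
(Theorem \ref{main} and Corollary \ref{iff}). Step-dependent coefficients and
nonuniform fine partitions can gain at most one order over this barrier.
\item For $n=m=1$ and \emph{all} coefficients with $D(B+CD)\ne0$, the best
Riccati order of stationary models with $M$ controls is exactly $M$ (Theorem
\ref{scalar}).
\item For $n\ge n_p$ and almost all data, a model with $r<d_p$ under affine
feedback has mean-square error at least $cN^{1-p}$ at time $T$, on every
partition with $N$ steps (Theorem \ref{strong}). With $r=d_p$ the error
$O(N^{-p})$ is attained (Theorem \ref{upper}).
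\end{enumerate}

The strategy is to differentiate the one-step value with respect to the terminal
weight. For a model, the gradient has rank at most $r+1$ and the Hessian has rank
at most $M$. For the continuous problem we find the exact orders of the leading
eigenvalues of both, first in an example and then generically. Since the one-step
map of a model is rational of bounded degree, a mismatch of derivatives forces a
mismatch of values, and this mismatch accumulates over the steps.

The closest earlier work that we know of concerns equations without control.
Completely positive schemes for Lindblad equations, such as those in \cite{CL},
are the quantum analogue of models with $M=0$, and $r+1$ corresponds to the
number of Kraus operators. Hutin and Tilloy \cite{HT} count the minimal number of
Kraus operators that represent one step to a given order. For one jump operator
and order four they obtain $8=d_4+1$. We therefore do not claim the one-step
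noise count as new. The underlying basis of iterated integrals is in \cite{DT}
and \cite{BJA}, and controls spanned by iterated integrals are used for LQ
problems in \cite{ABS}. Our main contribution is the barrier on the number of
\emph{controls}. It comes from the Hessian, which vanishes for equations without
control. The third result differs from lower bounds of Clark--Cameron type
\cite{CC}, which limit the information on $W$. Here the noise variables may be
any functionals of the path on a step, and the obstruction is that they enter
linearly.

Section \ref{pre} defines the models and collects two tools. Section \ref{low}
proves the barriers. Section \ref{sharp} shows that they are attained, treats
scalar problems, and compares the results with \cite{Wang}.

\section{Preliminaries}\label{pre}

\subsection{Notations and the Riccati flow}

Let $\bS^n$ be the space of symmetric matrices and $\bS^n_+$ its positive
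semi-definite cone. We write $\|y\|_P^2=\ip{Py}{y}$, and
$\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix or a
quadratic form. Forms on $\bS^n$ refer to the trace inner product. The positive
constants $c,\cC$ may depend on the data and on $p,r,M$, but never on the
partition or on the coefficients of a model. ``Almost all'' refers to Lebesgue
measure. Set $\wh\varphi=\varphi+\bar\varphi$ for each coefficient $\varphi$.
We always assume

\smallskip
\noindent{\bf (A)} $Q,\wh Q,G,\wh G\ge0$ and $R,\wh R>0$.

\smallskip
For $Z=(P,\Pi)\in(\bS^n_+)^2$ put $\Sigma=R+D^\top PD$,
$\wh\Sigma=\wh R+\wh D^\top P\wh D$, and
\begin{align*}
K(P)&=-\Sigma^{-1}(B^\top P+D^\top PC),&
f(P)&=PA+A^\top P+C^\top PC+Q-K^\top\Sigma K,\\
\wh K(Z)&=-\wh\Sigma^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C),&
\wh f(Z)&=\Pi\wh A+\wh A^\top\Pi+\wh C^\top P\wh C+\wh Q-\wh K^\top\wh\Sigma\wh K.
\end{align*}
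By \cite[Theorem 4.1]{Yong}, the equations
\[
P'+f(P)=0,\qquad \Pi'+\wh f(P,\Pi)=0,\qquad (P,\Pi)(T)=(G,\wh G)
\]
have a unique solution $Z(\cdot)=(P(\cdot),\Pi(\cdot))$, with values in
$(\bS^n_+)^2$. The optimal cost is $\ip{\Pi(0)x_0}{x_0}$, and the unique optimal
pair satisfies
\begin{equation}\label{feedback}
u^*=K(P)(x^*-\E x^*)+\wh K(Z)\E x^*.
\end{equation}
Let $(\Phi_h(P),\wh\Phi_h(Z))$ be the flow of the vector field $(f,\wh f)$, so
that $P(t)=\Phi_{T-t}(G)$. The flow is analytic. For $h\le1$ it differs from the
identity by a $\cC h$-Lipschitz map on each bounded subset of $(\bS^n_+)^2$.

\smallskip
\noindent{\bf Problem (LQ)$^{h,Z}$.} This is Problem (MF-LQ) on $[0,h]$, with
$(G,\wh G)=Z$ and initial state $x\in\R^n$.

\smallskip
Its value is $\ip{\wh\Phi_h(Z)x}{x}$. We denote its optimal state by $X^*(\cdot)$
and write $X^*(h)=\wh U^*(Z)x$, with a random matrix $\wh U^*(Z)$. We call the
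problem \emph{plain} if all barred coefficients vanish and $\Pi=P$. The value is
then $\ip{\Phi_h(P)x}{x}$, and we write $X^*(h)=U^*(P)x$. By \eqref{feedback} and
linearity,
\begin{equation}\label{trans}
x^*(t)=U^*(P(t))\big(x^*(s)-\E x^*(s)\big)+\wh U^*(Z(t))\,\E x^*(s),\qquad s<t,
\end{equation}
where $h=t-s$ and both matrices are driven by $W(s+\cdot)-W(s)$.

\subsection{Discrete LQ models}

Let $0=t_0<\dots<t_N=T$ be a partition with largest step $\tau\le1$.

\begin{definition}\label{model}
A \emph{model of size $(r,M)$} consists, for each $k<N$, of
\begin{itemize}
\item orthonormal random variables $\xi_k^0=1,\xi_k^1,\dots,\xi_k^r$ that are
functionals of $W(t)-W(t_k)$, $t\in[t_k,t_{k+1}]$;
\item matrices $F_{k,j},\wh F_{k,j}\in\R^{n\times(n+M)}$, $0\le j\le r$;
\item matrices $S_k,\wh S_k\in\bS_+^{n+M}$ whose lower right $M\times M$ blocks
are positive definite.
\end{itemize}
These objects may depend in any way on the partition and on the data other than
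$G,\bar G$. The model is \emph{stationary} if the partition is uniform and the
matrices do not depend on $k$.
\end{definition}

The control $v_k\in\R^M$ is square-integrable and $\cF_{t_k}$-measurable. With
$z_k=(x_k,v_k)$, the state equation is
\begin{equation}\label{dstate}
x_{k+1}=\sum_{j=0}^r\xi_k^j\big[F_{k,j}(z_k-\E z_k)+\wh F_{k,j}\E z_k\big].
\end{equation}
The cost is $\sum_k\big(\E\|z_k-\E z_k\|^2_{S_k}+\|\E z_k\|^2_{\wh S_k}\big)$ plus
the terminal cost of Problem (MF-LQ); compare \cite{ELN}. Suppress the index $k$,
write $z=(x,v)$, and define
\begin{align}
\ip{\Psi(P)x}{x}&=\min_v\Big[\|z\|_S^2+\sum_{j=0}^r\|F_jz\|_P^2\Big],\label{Psi}\\
\ip{\wh\Psi(Z)x}{x}&=\min_v\Big[\|z\|_{\wh S}^2+\|\wh F_0z\|_\Pi^2
+\sum_{j=1}^r\|\wh F_jz\|_P^2\Big].\label{Psihat}
\end{align}
By orthonormality, $\E x_{k+1}=\wh F_0\E z_k$ and
\[
\E\|x_{k+1}-\E x_{k+1}\|_P^2=\sum_{j=0}^r\E\|F_j(z_k-\E z_k)\|_P^2
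+\sum_{j=1}^r\|\wh F_j\E z_k\|_P^2.
\]
Dynamic programming thus gives the difference Riccati equations
\begin{equation}\label{DRE}
P_k=\Psi_k(P_{k+1}),\qquad \Pi_k=\wh\Psi_k(P_{k+1},\Pi_{k+1}),\qquad
(P_N,\Pi_N)=(G,\wh G).
\end{equation}
The optimal $v_k$ is the minimizer in \eqref{Psi} for $x=x_k-\E x_k$ plus the
minimizer in \eqref{Psihat} for $x=\E x_k$, both taken at
$Z_{k+1}=(P_{k+1},\Pi_{k+1})$.

The Euler model has $\xi^1_k=(W(t_{k+1})-W(t_k))/\sqrt\tau$ and
\[
F_0=(I+\tau A,\ \tau B),\qquad F_1=\sqrt\tau\,(C,\ D),\qquad S=\tau\diag(Q,R),
\]
and likewise with hats. Its state equation and its recursion for $P_k$ are those
of \cite{Wang}.

From now on $\cG$ denotes a nonempty bounded open set of positive definite
matrices, and
\[
\cE(\cG)=\sup_{G\in\cG}\ \max_{0\le k\le N}\|P(t_k)-P_k\|.
\]
The set $\cG$ may be arbitrarily small. It prevents a model from simply storing
the solution for one $G$.

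Let $V(P)$ and $\wh V(Z)$ be the $vv$-blocks of the quadratic forms in
\eqref{Psi} and \eqref{Psihat}. They are positive definite and affine in their
arguments. The next estimate needs no bound on the coefficients of the model.

\begin{lemma}\label{inverse}
Let $\bK\subset\bK'\subset\bS^n_+$ be compact convex sets with nonempty interior.
Let $l,q\in\mathbb N$ and $\kappa\ge1$. If $V(P)\le\kappa V(P')$ for all
$P,P'\in\bK'$, then
\[
\|\Psi-\Phi_h\|_{C^l(\bK')}\le\cC\big(\|\Psi-\Phi_h\|_{C(\bK)}+h^{q+1}\big),
\qquad 0<h\le1,
\]
where $\cC$ depends on the model only through $M$ and $\kappa$. The same holds
for $\wh\Psi,\wh\Phi_h,\wh V$ on subsets of $(\bS^n_+)^2$. If $\bK'$ consists of
positive definite matrices, the hypothesis holds with a $\kappa$ that depends
only on $\bK'$.
\end{lemma}

\begin{proof}
Let $\Phi_h^q$ be the Taylor polynomial of $\Phi_h$ of degree $q$ in $h$. Then
$\|\Phi_h-\Phi_h^q\|_{C^l(\bK')}\le\cC h^{q+1}$. The coefficients of $\Phi_h^q$
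are rational in $P$, with a common denominator $(\det\Sigma)^\nu$. The matrix
$\Psi(P)$ is a Schur complement, so $\Psi\det V$ is a polynomial of degree at most
$M+1$. Fix $P^\circ\in\bK$ and put
\[
b=(\det\Sigma)^\nu\det V/\det V(P^\circ),\qquad a=b\,(\Psi-\Phi_h^q).
\]
Both are polynomials of bounded degree, and $c\le b\le\cC$ on $\bK'$. On such
polynomials the norms of $C(\bK)$ and $C^l(\bK')$ are equivalent. Hence
$\|1/b\|_{C^l(\bK')}\le\cC$, and
\[
\|a/b\|_{C^l(\bK')}\le\cC\|a\|_{C(\bK)}\le\cC\|a/b\|_{C(\bK)}.
\]
This gives the estimate. With hats, replace $\det\Sigma$ by
$\det\Sigma\det\wh\Sigma$. Finally, $P\le\kappa P'$ implies
$V(P)\le\kappa V(P')$.
\end{proof}

\subsection{Iterated integrals}

For words $\alpha$ in the letters $0,1$ define
\[
I_\emptyset=1,\qquad I_{\alpha0}(t)=\int_0^tI_\alpha\rd s,\qquad
I_{\alpha1}(t)=\int_0^tI_\alpha\rd W.
\]
The weight $|\alpha|$ counts each $0$ twice and each $1$ once. The families
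$(I_\alpha(h\,\cdot))_\alpha$ and $(h^{|\alpha|/2}I_\alpha(\cdot))_\alpha$ have
the same law. Sorting words by their last letter shows that exactly $d_q$ words
have weight less than $q$. For $0<h\le1$ and $q\ge0$ put
\[
\cV_q=\spn\{I_\alpha:|\alpha|<q\}\subset L^2_\bF(0,h;\R),\qquad
\cN_q=\Big\{a+\int_0^h\varphi\rd W:\ a\in\R,\ \varphi\in\cV_q\Big\}.
\]
The following lemma is a form of the It\^o--Taylor expansion
\cite[Chapter 5]{KP}.

\begin{lemma}\label{taylor}
{\rm(i)} The processes $I_\alpha$ are linearly independent. Hence $\dim\cV_q=d_q$
and $\dim\cN_q=d_q+1$.

{\rm(ii)} Let $\rd Y=a_0(t)Y\rd t+a_1(t)Y\rd W$ on $[0,h]$, with deterministic
$Y(0)=y$. Let $a_0,a_1,b$ be smooth deterministic matrix functions. Then each
component of $bY$ is within $\cC h^{(q+1)/2}\|y\|$ of $\cV_q$ in
$L^2_\bF(0,h;\R)$. Each component of $Y(h)$ is within the same distance of
$\cN_q$ in $L^2(\Omega)$. The constant depends only on $q$, the dimensions and
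the $C^{q+1}$ norms of $a_0,a_1,b$.
\end{lemma}

\begin{proof}
(i) Suppose $\sum c_\alpha I_\alpha=0$. Then $c_\emptyset=0$, and uniqueness of
the semimartingale decomposition gives
$\sum c_{\alpha0}I_\alpha=\sum c_{\alpha1}I_\alpha=0$. Induction on the length
gives independence. The dimension of $\cN_q$ follows from It\^o's isometry.

(ii) We claim that $b(t)Y(t)$ is a linear combination of the $I_\alpha(t)$,
$|\alpha|<q$, with constant coefficients, up to a remainder of $L^2(\Omega)$ norm
at most $\cC t^{q/2}\|y\|$. This is clear for $q=0$. For $q\ge1$ write
\[
b(t)Y(t)=b(0)y+\int_0^t(b'+ba_0)Y\rd s+\int_0^tba_1Y\rd W,
\]
and apply the claim to the two integrands with $\max\{q-2,0\}$ and $q-1$,
respectively. Integration in $t$ now gives the first assertion.

For the second, use the claim with $q+1$. It remains to check that
$I_\alpha(h)\in\cN_q$ when $|\alpha|\le q$. A word of zeros gives a constant.
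Otherwise $\alpha=\beta10^i$ and
\[
I_\alpha(h)=\int_0^h\frac{(h-s)^i}{i!}I_\beta(s)\rd W(s).
\]
By the product rule and induction on the length, $sI_\beta(s)$ is a combination of
iterated integrals of weight $|\beta|+2$. So the integrand belongs to $\cV_q$.
\end{proof}

\section{Order barriers for Problem (MF-LQ)}\label{low}

We first identify the two objects whose ranks are limited by the size of a model.
For Problem (LQ)$^{h,Z}$ put
\[
\Gamma_h=\E[X^*(h)X^*(h)^\top].
\]
For the plain problem, let $K_t,\Sigma_t$ be the values of $K,\Sigma$ at
$\Phi_{h-t}(P)$, and set $A_t=A+BK_t$, $C_t=C+DK_t$. Given $H\in\bS^n$, solve
\begin{equation}\label{lyap}
H_t'+A_t^\top H_t+H_tA_t+C_t^\top H_tC_t=0,\qquad H_h=H,
\end{equation}
and define a quadratic form on $\bS^n$ by
\begin{equation}\label{Lambda}
\Lambda_h(H)=\E\int_0^h\big\|\Sigma_t^{-1/2}(B^\top H_t+D^\top H_tC_t)X^*(t)\big\|^2\rd t.
\end{equation}

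\begin{lemma}\label{ranks}
Let $P>0$ and $x\in\R^n$. For the plain problem, as $s\to0$,
\[
\ip{\Phi_h(P+sH)x}{x}=\ip{\Phi_h(P)x}{x}+s\tr(H\Gamma_h)-s^2\Lambda_h(H)+O(s^3).
\]
For a model of size $(r,M)$, the function $\ip{\Psi(P+sH)x}{x}$ has an expansion
of the same form, with a matrix $\Gamma$ of rank at most $r+1$ and a quadratic
form $\Lambda$ of rank at most $M$.
\end{lemma}

\begin{proof}
Put $\Delta_t=\Phi_{h-t}(P+sH)-\Phi_{h-t}(P)$. Equation \eqref{lyap} is the
linearized Riccati equation, so $\Delta_t=sH_t+O(s^2)$. Use the control that is
optimal for $P$ in the problem with terminal weight $P+sH$. Its cost is
$\ip{\Phi_h(P)x}{x}+s\tr(H\Gamma_h)$. By completion of squares, this exceeds the
optimal cost by
\[
\E\int_0^h\big\|(\Sigma_t+D^\top\Delta_tD)^{-1/2}
(B^\top\Delta_t+D^\top\Delta_tC_t)X^*(t)\big\|^2\rd t=s^2\Lambda_h(H)+O(s^3).
\]

For the model, let $z$ be the minimizer in \eqref{Psi}, and let $F_j^v$ consist of
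the last $M$ columns of $F_j$. Completing the square in $v$ gives the expansion
with
\[
\Gamma=\sum_{j=0}^r(F_jz)(F_jz)^\top,\qquad
\Lambda(H)=\Big\|V(P)^{-1/2}\sum_{j=0}^r(F_j^v)^\top HF_jz\Big\|^2.
\]
The vector in the last norm is linear in $H$ and lies in $\R^M$.
\end{proof}

The next lemma contains the basic example. One part of its state generates the
iterated integrals, and the other is a controlled chain of integrators. A
perturbation of the terminal weight couples the two parts, and the control must
then follow all $d_p$ processes in each of its $m$ components.

\begin{lemma}\label{example}
Let $p\ge1$ and $n\ge n_p$. There is a plain problem with $Q>0$, $R=I$, $D=0$,
$P=I$, and an initial state, such that for $1\le q\le p$ and $0<h\le1$,
\[
\lambda_1(\Gamma_h)\ge c,\qquad \lambda_{d_q+1}(\Gamma_h)\ge ch^q,\qquad
\lambda_{md_q}(\Lambda_h)\ge ch^q.
\]
\end{lemma}

\begin{proof}
{\bf (1) The problem.} Let $n=n_p$. Write the state as $(y,\zeta)$, where
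$y=(y_\alpha)_{|\alpha|\le p}$ has scalar entries and
$\zeta=(\zeta_i)_{0\le i<\lceil p/2\rceil}$ has entries in $\R^m$. Define
\[
(A_1y)_{\alpha0}=y_\alpha,\qquad (C_1y)_{\alpha1}=y_\alpha,\qquad
(A_2\zeta)_{i+1}=\zeta_i,
\]
with all other entries equal to zero. Let $Bu$ have the entry $\zeta_0=u$ and no
other nonzero entry. Put $A_0=\diag(A_1,A_2)$ and $C=\diag(C_1,0)$. If $n>n_p$,
pad $A_0,B,C$ with zeros. These three matrices have norm at most one. Set
\[
A=A_0-3I+BB^\top,\qquad Q=6I-A_0-A_0^\top-C^\top C-BB^\top\ge2I.
\]
Then $f(I)=0$. Hence $K_t=-B^\top$, $A_t=A_0-3I$, $C_t=C$ and $\Sigma_t=I$. Start
from the state with $y_\emptyset=1$ and all other entries zero. The optimal state
is
\[
X^*(t)=e^{-3t}(Y(t),0),\qquad Y=(I_\alpha)_{|\alpha|\le p}.
\]
Below, $\beta$ ranges over the words that do not end in $0$, including
$\emptyset$. Each $I_\beta$ is a martingale.

{\bf (2) The matrix $\Gamma_h$.} There are $d_q+1$ words $\beta$ with
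$|\beta|\le q$. The variables $I_\beta(1)$ are linearly independent by Lemma
\ref{taylor}(i) and It\^o's isometry. For a vector $a$ supported on these
coordinates, scaling gives
\[
\ip{\Gamma_ha}{a}=e^{-6h}\,\E\Big|\sum_\beta a_\beta h^{|\beta|/2}I_\beta(1)\Big|^2
\ge ch^q\|a\|^2.
\]
This holds for $0\le q\le p$. The min-max principle yields the bounds on
$\Gamma_h$.

{\bf (3) The form $\Lambda_h$.} The pairs $(i,\beta)$ with $2i+|\beta|<q$
correspond one-to-one to the words $\beta0^i$ of weight less than $q$. So there
are $d_q$ of them, and all have $i<\lceil p/2\rceil$. Given
$\ell_{i\beta}\in\R^m$ for these pairs, put
\[
(Ly)_i=\sum_\beta\ell_{i\beta}y_\beta,\qquad
H=\begin{pmatrix}0&L^\top\\L&0\end{pmatrix}.
\]
These matrices form a subspace of $\bS^n$ of dimension $md_q$. The term
$C^\top HC$ vanishes on matrices with zero diagonal blocks. Therefore the solution
of \eqref{lyap} has zero diagonal blocks, and its lower left block is
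$e^{-6(h-t)}e^{A_2^\top(h-t)}Le^{A_1(h-t)}$. Since $(A_1y)_\beta=0$ for all $y$,
we obtain
\[
B^\top H_tX^*(t)=e^{-6h+3t}\sum_{i,\beta}\ell_{i\beta}\frac{(h-t)^i}{i!}I_\beta(t).
\]

The processes $(1-t)^iI_\beta(t)$ are linearly independent on $[0,1]$. Indeed,
suppose $\sum_i(1-t)^i\mu_i(t)=0$ with continuous martingales $\mu_i$.
Conditioning on $\cF_s$, $s<1$, gives $\sum_i(1-t)^i\mu_i(s)=0$ for all
$t\in[s,1]$. So every $\mu_i$ vanishes, and Lemma \ref{taylor}(i) applies. The
Gram matrix of these processes is thus positive definite, and scaling gives
\[
\Lambda_h(H)\ge ch\sum_{i,\beta}h^{2i+|\beta|}\|\ell_{i\beta}\|^2\ge ch^q\|H\|^2.
\]
Another use of the min-max principle finishes the proof.
\end{proof}

We now show that the example is typical. Let $\Theta$ be the open convex set of
all $\theta=(\text{coefficients},Z,x)$ with $Q,\wh Q,R,\wh R,P,\Pi>0$. Let
$\Theta_0$ be the corresponding set for plain problems, with its own Lebesgue
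measure.

\begin{lemma}\label{generic}
Let $p\ge1$ and $n\ge n_p$. For almost every $\theta\in\Theta$, and for almost
every $\theta\in\Theta_0$, there are $c,h_0>0$ such that
\begin{equation}\label{genG}
\lambda_{d_p+1}(\Gamma_h)\ge ch^p,\qquad 0<h\le h_0,
\end{equation}
uniformly in a neighborhood of $\theta$. For almost every $\theta\in\Theta_0$ we
also have
\begin{equation}\label{genL}
\lambda_{md_p}(\Lambda_h)\ge ch^p,\qquad 0<h\le h_0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{taylor}(ii) applies to $Y=(X^*,\E X^*)$, locally uniformly in $\theta$.
Projecting the components of $X^*(h)$ onto $\cN_q$ writes $\Gamma_h$ as a matrix
of rank at most $d_q+1$ plus $O(h^{q+1})$. Projecting the process in
\eqref{Lambda} onto $\cV_q^m$ writes $\Lambda_h$ as a form of rank at most $md_q$
plus $O(h^{q+1})$. Thus, for all $\theta$,
\begin{equation}\label{eigup}
\begin{aligned}
\lambda_j(\Gamma_h)&\le\cC h^{w_j},& w_j&=\min\{q\ge0:j\le d_q+1\},\\
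\lambda_j(\Lambda_h)&\le\cC h^{w_j'},& w_j'&=\min\{q\ge0:j\le md_q\}.
\end{aligned}
\end{equation}

Let $J=d_p+1$ and $w=w_1+\dots+w_J$. Let $e(h,\theta)$ be the sum of the principal
$J\times J$ minors of $\Gamma_h$. It lies between $\lambda_1\cdots\lambda_J$ and
$\binom nJ\lambda_1\cdots\lambda_J$. After the substitution $t=hs$, both
$\Gamma_h$ and $\Lambda_h$ are obtained by solving Riccati, Lyapunov and moment
equations on $[0,1]$ that depend analytically on $(h,\theta)$. Hence $e$ is
analytic near $\{0\}\times\Theta$. By \eqref{eigup},
\[
e(h,\theta)=h^w\gamma(h,\theta)
\]
with $\gamma$ analytic and $\gamma(0,\cdot)\ge0$. By Lemma \ref{example},
$\gamma(0,\cdot)$ is positive at some point of $\Theta_0$. The zero set of a
nonzero analytic function on a connected open set is null. So
$\gamma(0,\theta)>0$ almost everywhere in $\Theta$, and almost everywhere in
$\Theta_0$.

Near such a point, $\lambda_1\cdots\lambda_J\ge ch^w$ for small $h$. Dividing by
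the bounds \eqref{eigup} for $j<J$ gives \eqref{genG}, because $w_J=p$. The same
argument with $\Lambda_h$, $J=md_p$ and $w_j'$ gives \eqref{genL}.
\end{proof}

The last preparation shows that one-step errors cannot cancel. Let $\bB$ and
$\bB'$ be the closed balls of radii $\rho$ and $2\rho$ about some $P^\circ$, with
$\bB'\subset\cG$.

\begin{lemma}\label{global}
Fix $r,M$ and $p\ge1$. Suppose that there are $c_0,h_0>0$ such that
\begin{equation}\label{local}
\|\Psi-\Phi_h\|_{C(\bB)}\ge c_0h^p
\end{equation}
for all $h\le h_0$ and all maps \eqref{Psi} of size $(r,M)$. Then there are
$c,\tau_0>0$ such that every model of this size with $\tau\le\tau_0$ has
$\cE(\cG)\ge cN^{-p}$. If the model is stationary, then
$\cE(\cG)\ge c\tau^{p-1}$.
\end{lemma}

\begin{proof}
Write $\delta=\cE(\cG)$. Let $\sigma\le\min\{1,T\}$ be a small positive number;
the constants $\cC$ below do not depend on it. Take $\tau_0=\min\{h_0,\sigma/2\}$.
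We may assume $\delta\le\sigma$, since otherwise both bounds hold. For small
$\sigma$,
\begin{equation}\label{near}
\|P_k-G\|\le\cC\sigma\le\rho\qquad\text{if }G\in\bB'\text{ and }t_k\ge T-\sigma.
\end{equation}

{\bf (1) General models.} Some step $[t_k,t_{k+1}]\subset[T-\sigma,T]$ has length
$h\ge\sigma/(2N)$. Fix $P\in\bB$. By \eqref{near}, the continuous map
$G\mapsto P+G-P_{k+1}(G)$ sends $\bB'$ into itself. Brouwer's theorem gives
$G\in\bB'$ with $P_{k+1}=P$. For this $G$,
\[
\Psi_k(P)-\Phi_h(P)=\big[P_k-P(t_k)\big]+\big[\Phi_h(P(t_{k+1}))-\Phi_h(P_{k+1})\big].
\]
The right side has norm at most $\cC\delta$. Hence $\delta\ge ch^p\ge cN^{-p}$ by
\eqref{local}.

{\bf (2) Stationary models.} Put $E=\Psi-\Phi_\tau$ and $\eta=\|E\|_{C(\bB)}$.
Since $\eta\ge c_0\tau^p$, Lemma \ref{inverse} gives
$\|E\|_{C^1(\bB')}\le\cC\eta$. Choose $G\in\bB$ with $\|E(G)\|=\eta$, and put
$e_k=P_k-P(t_k)$. Then
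\[
e_k-e_{k+1}=E(P_{k+1})+(\Phi_\tau-\mathrm{id})(P_{k+1})
-(\Phi_\tau-\mathrm{id})(P(t_{k+1})).
\]
By \eqref{near}, on each of the last $J=\lfloor\sigma/\tau\rfloor$ steps,
\[
\|e_k-e_{k+1}-E(G)\|\le\cC\sigma\eta+\cC\tau\delta.
\]
Summing these and using $e_N=0$, we get
$\delta\ge J\eta(1-\cC\sigma)-\cC\sigma\delta$. With $\cC\sigma\le1/2$ this gives
$\delta\ge J\eta/3\ge c\tau^{p-1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p\ge1$ and $n\ge n_p$. For almost all $(A,B,C,D,Q,R)$ with $Q\ge0$ and $R>0$,
the following holds. For every $\cG$ and every size $(r,M)$ with
\[
M<md_p\qquad\text{or}\qquad r<d_p,
\]
there are $c,\tau_0>0$ such that, whenever $\tau\le\tau_0$,
\begin{itemize}
\item[\rm(i)] every stationary model of size $(r,M)$ has $\cE(\cG)\ge c\tau^{p-1}$;
\item[\rm(ii)] every model of size $(r,M)$ has $\cE(\cG)\ge cN^{-p}$.
\end{itemize}
\end{theorem}

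\begin{proof}
By Lemma \ref{generic} and Fubini's theorem, for almost all coefficients the
bounds \eqref{genG} and \eqref{genL} hold for the plain problem at almost every
$(P^\circ,x)$. Choose such a point with $P^\circ\in\cG$, and balls
$\bB\subset\bB'\subset\cG$ about $P^\circ$. Let $\Psi$ have size $(r,M)$, and take
$\Gamma,\Lambda$ from Lemma \ref{ranks}. The rank bounds give
\begin{align*}
\|\Lambda-\Lambda_h\|&\ge\lambda_{md_p}(\Lambda_h)&&\text{if }M<md_p,\\
\|\Gamma-\Gamma_h\|&\ge\lambda_{d_p+1}(\Gamma_h)&&\text{if }r<d_p.
\end{align*}
In either case $\|\Psi-\Phi_h\|_{C^2(\bB')}\ge ch^p$ for small $h$. Lemma
\ref{inverse} with $q=p$ then gives \eqref{local}, and Lemma \ref{global} applies.
\end{proof}

The barrier for the optimal state needs neither stationarity nor a family of
terminal weights.

\begin{theorem}\label{strong}
Let $p\ge1$, $n\ge n_p$ and $r<d_p$. For almost all data of Problem {\rm(MF-LQ)}
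satisfying {\rm(A)}, including $x_0$, there is $c>0$ with the following property.
Take any partition with $N$ steps and any model with $r$ noise variables and any
number of controls. Let each $v_k$ be a deterministic affine function of
$x_0,\dots,x_k$. Then
\[
\E\|x^*(T)-x_N\|^2\ge cN^{1-p}.
\]
Here the model and the feedback may depend on all the data.
\end{theorem}

\begin{proof}
The linear map $x_0\mapsto\E x^*(T)$ is invertible. So, for almost all data,
\eqref{genG} holds uniformly for $(Z,x)$ near $((G,\wh G),\E x^*(T))$. Hence there
is $\sigma>0$ such that, for $T-\sigma\le s<t\le T$, the last term
$X=\wh U^*(Z(t))\E x^*(s)$ in \eqref{trans} satisfies
\begin{equation}\label{cov}
\lambda_{r+1}(\Cov X)\ge\lambda_{d_p}(\Cov X)
\ge\lambda_{d_p+1}(\E[XX^\top])\ge c(t-s)^p.
\end{equation}
The middle inequality is eigenvalue interlacing under a rank-one perturbation.

Consider a step whose intersection $[s,t]$ with $[T-\sigma,T]$ has length
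$h_k>0$. Let $\cH_k$ be generated by the increments of $W$ on $[s,t]$, and put
$\pi_kY=\E[Y|\cH_k]-\E Y$. Since the $\cH_k$ are independent, the $\pi_k$ are
mutually orthogonal projections, as in H\'ajek's projection method \cite{Hajek}.
Thus
\begin{equation}\label{bessel}
\E\|x^*(T)-x_N\|^2\ge\sum_k\E\|\pi_kx^*(T)-\pi_kx_N\|^2.
\end{equation}

The drift of $x^*-\E x^*$ is $(A+BK)(x^*-\E x^*)$. Let $\Xi(t)$ be the
deterministic transition matrix of $A+BK$ from $t$ to $T$; its inverse is
uniformly bounded. Conditioning first on $\cF_t$ and then using \eqref{trans}, we
find
\[
\pi_kx^*(T)=\Xi(t)(X-\E X).
\]
By \eqref{cov}, there is a subspace of $\R^n$ of dimension $r+1$ on whose unit
vectors $a$ we have $\E\ip{a}{\pi_kx^*(T)}^2\ge ch_k^p$.

On the other hand, \eqref{dstate} and induction show that the components of $x_N$
are linear combinations of the products $\xi_0^{j_0}\cdots\xi_{N-1}^{j_{N-1}}$. So
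the components of $\pi_kx_N$ lie in the span of
$\pi_k\xi_k^1,\dots,\pi_k\xi_k^r$. Some unit vector $a$ of the above subspace
therefore has $\ip{a}{\pi_kx_N}=0$. Hence the $k$-th term in \eqref{bessel} is at
least $ch_k^p$. Finally $\sum_kh_k=\sigma$, so
$\sum_kh_k^p\ge\sigma^pN^{1-p}$.
\end{proof}

\section{Sharpness of the barriers}\label{sharp}

\subsection{A model of minimal size}

A Galerkin construction attains the thresholds. Take $h=\tau=T/N$. Let
$\varphi_1,\dots,\varphi_{d_p}$ be an orthonormal basis of $\cV_p$, and put
$\xi^0=1$ and $\xi^j=\int_0^\tau\varphi_j\rd W$. These variables form an
orthonormal basis of $\cN_p$.

Given $z=(x,v)$ with $v=(v^1,\dots,v^{d_p})\in(\R^m)^{d_p}$, let $X$ solve
\eqref{sde} on $[0,\tau]$ from $x$, with the control $u=\sum_jv^j\varphi_j$. Define
\begin{equation}\label{galerkin}
\wh F_jz=\E[\xi^jX(\tau)],\qquad
\|z\|_{\wh S}^2=\text{the running cost of $(X,u)$ on $[0,\tau]$}.
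\end{equation}
Define $F_j,S$ in the same way with the barred coefficients set to zero, and
obtain $\xi_k^j$ by shifting time. This is a stationary model of size
$(d_p,md_p)$. Its coefficients are moments of linear equations, and no Riccati
equation is needed to compute them.

Let $\wh U(Z)x=\sum_j\xi^j\wh F_jz$, where $z$ is the minimizer in
\eqref{Psihat}. Define $U(P)$ from \eqref{Psi} in the same way.

\begin{lemma}\label{onestep}
For small $\tau$, uniformly for $Z$ in a bounded subset of $(\bS^n_+)^2$,
\[
\|\wh\Psi(Z)-\wh\Phi_\tau(Z)\|+\E\|\wh U(Z)-\wh U^*(Z)\|^2
+\|\E[\wh U(Z)-\wh U^*(Z)]\|\le\cC\tau^{p+1}.
\]
The same estimate holds for $\Psi,\Phi_\tau,U,U^*$.
\end{lemma}

\begin{proof}
The second assertion is the first one for the plain problem. We may assume that
the bounded set is compact and convex with nonempty interior. Let $\|x\|=1$.

{\bf (1) The first two terms.} Let $J(u)$ be the cost in Problem (LQ)$^{\tau,Z}$,
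let $X^u$ be the state, and let $u^*$ be the minimizer. Let $\pi$ be the
componentwise orthogonal projection onto $\cN_p$. Define $J_\pi(u)$ by replacing
$X^u(\tau)$ with $\pi X^u(\tau)$ in the terminal cost. Then
\[
\ip{\wh\Psi(Z)x}{x}=\min_{u\in\cV_p^m}J_\pi(u),\qquad
J(u)=J_\pi(u)+\E\|\Delta(u)\|^2,
\]
where $\Delta(u)=P^{1/2}(1-\pi)X^u(\tau)$. A superscript $0$ will indicate initial
state zero. For $w=u-u^*$, optimality gives $J(u)=J(u^*)+J^0(w)$, and so
\[
J_\pi(u)-J(u^*)=J_\pi^0(w)-2\E\ip{\Delta(u^*)}{\Delta^0(w)}-\E\|\Delta(u^*)\|^2.
\]
In the norm of $L^2_\bF(0,\tau;\R^m)$, assumption (A) and the standard estimate
for \eqref{sde} give
\[
c\|w\|^2\le J_\pi^0(w),\qquad
J_\pi^0(w)+\E\|\Delta^0(w)\|^2=J^0(w)\le\cC\|w\|^2.
\]
Lemma \ref{taylor}(ii) gives $\E\|\Delta(u^*)\|^2\le\cC\tau^{p+1}$. By Young's
inequality and $J_\pi\le J$,
\[
c\|w\|^2-\cC\tau^{p+1}\le J_\pi(u)-J(u^*)\le\cC\|w\|^2.
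\]
By \eqref{feedback} and Lemma \ref{taylor}(ii), some $u\in\cV_p^m$ has
$\|w\|^2\le\cC\tau^{p+1}$. This bounds the first term. It also shows that the
minimizer $u$ of $J_\pi$ on $\cV_p^m$ has $\|w\|^2\le\cC\tau^{p+1}$. For this $u$,
\[
(\wh U-\wh U^*)x=\pi\big(X^u(\tau)-X^*(\tau)\big)-(1-\pi)X^*(\tau),
\]
which bounds the second term.

{\bf (2) The third term.} The bounds on $J_\pi^0$ give $cI\le\wh V(Z)\le\cC I$. By
Step (1) and Lemma \ref{inverse}, $\wh\Psi-\wh\Phi_\tau=O(\tau^{p+1})$ in $C^1$.
Put $\mu=\E\wh Ux$ and $\mu_*=\E\wh U^*x$. Differentiating the two minima with
respect to $\Pi$ gives the gradients $\mu\mu^\top$ and $\mu_*\mu_*^\top$. Hence
\[
\tfrac12\|\mu-\mu_*\|\,\|\mu+\mu_*\|\le\|\mu\mu^\top-\mu_*\mu_*^\top\|
\le\cC\tau^{p+1}.
\]
We have $\mu_*=x+O(\tau)$, and $\mu-\mu_*=O(\tau)$ by Step (1). So
$\|\mu+\mu_*\|\ge1$ for small $\tau$, and the bound follows.
\end{proof}

\begin{theorem}\label{upper}
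Assume {\rm(A)}, and let $n,m,p\ge1$ be arbitrary. Let $Z_k$ solve \eqref{DRE} for
the model \eqref{galerkin}, let $x_k$ be its optimal state, and put
$u_k=K(P_k)(x_k-\E x_k)+\wh K(Z_k)\E x_k$. For small $\tau$ and all $k\le N$,
uniformly for bounded $G,\wh G$,
\begin{align*}
\|P(t_k)-P_k\|+\|\Pi(t_k)-\Pi_k\|&\le\cC\tau^p,\\
\|\E[x^*(t_k)-x_k]\|+\|\E[u^*(t_k)-u_k]\|&\le\cC\tau^p\|x_0\|,\\
\E\|x^*(t_k)-x_k\|^2+\E\|u^*(t_k)-u_k\|^2&\le\cC\tau^p\|x_0\|^2.
\end{align*}
\end{theorem}

\begin{proof}
All $Z_k$ lie in $(\bS^n_+)^2$. As long as $\|Z_{k+1}-Z(t_{k+1})\|\le1$, Lemma
\ref{onestep} gives
\[
\|Z_k-Z(t_k)\|\le(1+\cC\tau)\|Z_{k+1}-Z(t_{k+1})\|+\cC\tau^{p+1}.
\]
Backward induction proves the first estimate for small $\tau$.

For the state we follow Milstein's argument \cite{MT}. Let $U_k,\wh U_k$ be the
matrices $U,\wh U$ of step $k$, evaluated at $Z_{k+1}$. Let $U_k^*,\wh U_k^*$ be
the matrices in \eqref{trans} for this step. All four are independent of
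$\cF_{t_k}$. The closed-loop coefficients are Lipschitz in the terminal weight.
So changing that weight by $\varepsilon$ changes $U^*$ by
$O(\sqrt\tau\varepsilon)$ in $L^2$ and by $O(\tau\varepsilon)$ in mean. With Lemma
\ref{onestep} and the first estimate, this gives
\[
\E\|U_k-U_k^*\|^2+\|\E[U_k-U_k^*]\|\le\cC\tau^{p+1},\qquad
\E\|U_k-I\|^2+\|\E U_k-I\|\le\cC\tau,
\]
and likewise with hats. The error $e_k=x_k-x^*(t_k)$ satisfies
\begin{align*}
e_{k+1}-e_k={}&(U_k-I)(e_k-\E e_k)+(\wh U_k-I)\E e_k\\
&+(U_k-U_k^*)\big(x^*(t_k)-\E x^*(t_k)\big)+(\wh U_k-\wh U_k^*)\E x^*(t_k).
\end{align*}
Take expectations in this identity. Also expand $\E\|e_{k+1}\|^2$, conditioning
the cross term on $\cF_{t_k}$. We obtain
\begin{align*}
\|\E e_{k+1}\|&\le(1+\cC\tau)\|\E e_k\|+\cC\tau^{p+1}\|x_0\|,\\
\E\|e_{k+1}\|^2&\le(1+\cC\tau)\E\|e_k\|^2+\cC\tau^{p+1}\|x_0\|^2.
\end{align*}
Gronwall's inequality gives the state estimates. The control estimates follow
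from \eqref{feedback}, since $K$ and $\wh K$ are locally Lipschitz.
\end{proof}

A model can always be enlarged by unused controls and noise variables. Theorems
\ref{main} and \ref{upper} therefore give the exact criterion.

\begin{corollary}\label{iff}
Let $p\ge1$ and $n\ge n_p$. For almost all coefficients satisfying {\rm(A)} and
every $\cG$, stationary models of size $(r,M)$ with $\cE(\cG)=O(\tau^p)$ exist if
and only if $M\ge md_p$ and $r\ge d_p$.
\end{corollary}

\subsection{Scalar problems}

For $n=1$ the rank bounds of Lemma \ref{ranks} give no information when $M\ge1$.
A barrier remains, and it is detected by higher derivatives.

\begin{theorem}\label{scalar}
Assume {\rm(A)}, $n=m=1$ and $D(B+CD)\ne0$. Fix $\cG$ and $M\ge1$. For small
$\tau$, every stationary model with $M$ controls and any number of noise variables
has $\cE(\cG)\ge c\tau^M$. There are stationary models of size $(M+1,M)$ with
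$\cE(\cG)\le\cC\tau^M$.
\end{theorem}

\begin{proof}
{\bf (1) The lower bound.} In the variable $\zeta=P+R/D^2$,
\[
f=a_0+a_1\zeta-\kappa/\zeta,\qquad \kappa=(B+CD)^2R^2/D^6>0,
\]
for some constants $a_0,a_1$. The Taylor polynomial of the flow is
$\Phi_h^{M+1}=\sum_{j=0}^{M+1}h^jf_j$, where $f_0=P$ and $f_{j+1}=ff_j'/(j+1)$. By
induction, $f_j$ is for $j\ge1$ a combination of $\zeta^{1-2j},\dots,\zeta$. Its
lowest term is $-c_j\zeta^{1-2j}$, with
\[
c_1=\kappa,\qquad c_{j+1}=\kappa\,\frac{2j-1}{j+1}\,c_j.
\]
This is the recursion of the Catalan numbers, up to scaling. Hence
$c_{j+1}=\kappa\int y^{2j}\,\nu(\mathrm dy)$, where $\nu$ is the centered
semicircle law with variance $\kappa/2$.

Choose balls $\bB\subset\bB'\subset\cG$ as before, and let $\zeta^\circ>0$
correspond to their center. Let $\Psi$ have $M$ controls. Let $g(\zeta)$ be the
multiple of $\det V$ for which the coefficient vector of $\gamma(y)=g(\sqrt h\,y)$
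has norm one. Then $\deg g\le M$, and the coefficients of $g$ are at most
$h^{-M/2}$ in absolute value. Consider the functional
\[
\ell(\phi)=\frac{(\phi g^2)^{(2M+2)}(\zeta^\circ)}{(2M+2)!},\qquad
|\ell(\phi)|\le\cC h^{-M}\|\phi\|_{C^{2M+2}(\bB')}.
\]
Taking $v=0$ in \eqref{Psi} shows that $\Psi$ grows at most linearly. So
$\Psi g^2$ is a polynomial of degree at most $2M+1$, and $\ell(\Psi)=0$.

Put $\omega(\zeta)=(\zeta-\zeta^\circ)^{-2M-3}$. The function
$\Phi_h^{M+1}g^2\omega$ is $O(\zeta^{-2})$ at infinity and has poles only at $0$
and $\zeta^\circ$. Its residue at $\zeta^\circ$ is $\ell(\Phi_h^{M+1})$, which
therefore equals minus its residue at $0$. The term $f_0$ does not contribute to
the latter. Substitute $\zeta=\sqrt h\,y$. On $|y|=1$ we have, for $j\ge1$,
\[
h^jf_j=-c_j\sqrt h\,y^{1-2j}+O(h),\qquad \omega=\omega(0)+O(\sqrt h).
\]
Since $\deg\gamma^2\le2M$ and the odd moments of $\nu$ vanish, integration over
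this circle gives
\[
\ell(\Phi_h^{M+1})=h\kappa\,\omega(0)\int\gamma^2\rd\nu+O(h^{3/2}).
\]
The remainder is uniform in $\gamma$, and $\int\gamma^2\rd\nu\ge c$ because $\nu$
has a density. Thus
\[
\|\Psi-\Phi_h^{M+1}\|_{C^{2M+2}(\bB')}\ge ch^{M+1}
\]
for small $h$. The same bound then holds with $\Phi_h$ in place of
$\Phi_h^{M+1}$. Lemma \ref{inverse} with $q=M+1$ gives \eqref{local} with $p=M+1$,
and Lemma \ref{global} gives $\cE(\cG)\ge c\tau^M$. No constant depends on $r$.

{\bf (2) The upper bound.} Consider the plain problem on $[0,\tau]$ with $x=1$.
Write its terminal state as $X_0+Lu$, and its running cost as
$\mathrm{const}+2\ip{a}{u}+\ip{\mathbf Ru}{u}$ on $L^2_\bF(0,\tau;\R)$. The
standard estimates for \eqref{sde} give
\[
\|X_0-1\|+\|a\|+\|\mathbf R-R\|\le\cC\sqrt\tau,\qquad
\Big\|Lu-D\int_0^\tau u\rd W\Big\|\le\cC\sqrt\tau\,\|u\|.
\]
Hence $\mathbf T=L^*L=D^2+O(\sqrt\tau)$ is invertible for small $\tau$, and
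$b=L^*X_0=O(\sqrt\tau)$. The optimal control solves
$(\mathbf R+P\mathbf T)u^*=-a-Pb$. Put
\[
u_\infty=-\mathbf T^{-1}b,\qquad
\psi=-\mathbf T^{-1}(a+\mathbf Ru_\infty),\qquad
\mathbf N=\mathbf T^{-1}\mathbf R-R/D^2.
\]
These do not depend on $P$, and $\|\psi\|+\|\mathbf N\|\le\cC\sqrt\tau$. Moreover,
\[
u^*=u_\infty+(\zeta+\mathbf N)^{-1}\psi,\qquad \zeta\ge R/D^2.
\]
Choose orthonormal $\varphi_1,\dots,\varphi_M$ whose span contains the Krylov
vectors $\psi,\mathbf N\psi,\dots,\mathbf N^{M-1}\psi$. By the Neumann series,
$u^*-u_\infty$ is within $\cC\tau^{(M+1)/2}$ of this span.

For $z=(x,v)$, apply the control $xu_\infty+\sum_jv^j\varphi_j$ from the initial
state $x$, and let $\|z\|_S^2$ be its running cost. The terminal states span a
space of dimension at most $M+1$. They can therefore be written exactly as
$\sum_{j=0}^{M+1}\xi^jF_jz$, with orthonormal $\xi^j$ and $\xi^0=1$. This defines
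a stationary model; the hatted matrices do not affect $P_k$ and may be taken equal
to the unhatted ones. The cost is quadratic about $u^*$, so
$0\le\Psi(P)-\Phi_\tau(P)\le\cC\tau^{M+1}$ for bounded $P\ge0$. The first step in
the proof of Theorem \ref{upper} now gives $\cE(\cG)\le\cC\tau^M$.
\end{proof}

\subsection{Comparison with the Euler scheme}

\begin{remark}
Both recursions in \cite{Wang} have the form
$Z_k=Z_{k+1}+\tau(f,\wh f)(Z_{k+1})+O(\tau^2)$ on bounded sets. The feedback gains
used there differ from $K,\wh K$ by $O(\tau)$. The usual convergence proof for
Euler's method therefore improves the Riccati and mean errors of \cite{Wang} to
$O(\tau)$, for all $C$ and $\bar C$.

The case $p=2$ of our results shows where such improvements stop. For $n\ge m+4$
and almost all data, no stationary model has Riccati order above one unless it
doubles \emph{both} the number of controls and the number of noise variables. For
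such data, the mean-square bound $O(N^{-1})$ of \cite{Wang} is optimal among all
models with one noise variable, all partitions and all affine feedbacks. By
Theorem \ref{scalar}, the order-one barrier for the Riccati equation is already
present in every scalar problem with $D(B+CD)\ne0$.
\end{remark}

\begin{remark}
We prove no lower bound for the error of the means. We also do not determine the
minimal size for $1<n<n_p$, or the exact Riccati order of nonstationary models.
\end{remark}

We close with an example showing that nonstationary models can pass the
stationary barrier.

\begin{example}
Let $A,B,D,Q$ vanish, and let $x,Cx,C^2x$ be linearly independent for some $x$.
For the plain problem,
\[
\Gamma_h=\sum_{j\ge0}\frac{h^j}{j!}(C^jx)(C^jx)^\top,
\]
so $\lambda_3(\Gamma_h)\ge ch^2$. The proof of Theorem \ref{main} gives
$\cE(\cG)\ge c\tau$ for stationary models of size $(1,m)$ and small $\tau$.

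Now change the Euler model by taking
$F_{k,1}=\big(\sqrt\tau\,C+(-1)^k\tau C^2/\sqrt2,\ 0\big)$. Put
\[
\mathbf CP=C^\top PC,\qquad
\mathbf DP=\big(C^\top PC^2+(C^2)^\top PC\big)/\sqrt2.
\]
These operators commute, $\Phi_h=e^{h\mathbf C}$, and
\[
\Psi_k=\mathrm{id}+\tau\mathbf C+\tfrac12\tau^2\mathbf C^2+(-1)^k\tau^{3/2}\mathbf D.
\]
Hence $\Psi_k\Psi_{k+1}=\Phi_{2\tau}+O(\tau^3)$. The error is $O(\tau^2)$ at every
second grid point, and $\cE(\cG)=O(\tau^{3/2})$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABS} A.~Aqsha, P.~Bank and L.~S\'anchez-Betancourt.
Solving linear-quadratic stochastic control problems with signatures.
arXiv:2602.23473, 2026.

\bibitem{BJA} A.~Bourdon, B.~Jourdain and H.~Andr\`es.
Linear independence properties of the signature components of time-augmented
stochastic processes. arXiv:2601.10545, 2026.

\bibitem{CL} Y.~Cao and J.~Lu.
Structure-preserving numerical schemes for Lindblad equations.
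arXiv:2103.01194, 2021.

\bibitem{CC} J.~M.~C.~Clark and R.~J.~Cameron.
The maximum rate of convergence of discrete approximations for stochastic
differential equations. In \emph{Stochastic Differential Systems}, Lecture Notes
in Control and Information Sciences 25, Springer, 1980, 162--171.

\bibitem{DE} L.~Dieci and T.~Eirola.
Positive definiteness in the numerical solution of Riccati differential equations.
\emph{Numer. Math.} 67 (1994), 303--313.

\bibitem{DT} B.~Dupire and V.~Tissot-Daguette.
Functional expansions. arXiv:2212.13628, 2022.

\bibitem{ELN} R.~Elliott, X.~Li and Y.-H.~Ni.
Discrete time mean-field stochastic linear-quadratic optimal control problems.
\emph{Automatica} 49 (2013), 3222--3233.

\bibitem{Hager} W.~W.~Hager.
Runge--Kutta methods in optimal control and the transformed adjoint system.
\emph{Numer. Math.} 87 (2000), 247--282.

\bibitem{Hajek} J.~H\'ajek.
Asymptotic normality of simple linear rank statistics under alternatives.
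\emph{Ann. Math. Statist.} 39 (1968), 325--346.

\bibitem{HT} H.~Hutin and A.~Tilloy.
Calculus of Robinet: completely positive reconstruction of time-averaged diffusive
quantum trajectories. arXiv:2607.18392, 2026.

\bibitem{KP} P.~E.~Kloeden and E.~Platen.
\emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.

\bibitem{MT} G.~N.~Milstein and M.~V.~Tretyakov.
\emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.

\bibitem{PW} A.~Prohl and Y.~Wang.
Numerical methods for optimal control problems with SPDEs.
arXiv:2411.11239, 2024.

\bibitem{SS} J.~M.~Sanz-Serna.
Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation,
optimal control, and more. \emph{SIAM Rev.} 58 (2016), 3--33.

\bibitem{Wang} Y.~Wang.
Convergence rates of a discrete feedback control arising in mean-field linear
quadratic optimal control problems. arXiv:2302.03138, 2023.

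\bibitem{Wang0} Y.~Wang.
Error analysis of the feedback controls arising in the stochastic linear quadratic
control problems. \emph{J. Syst. Sci. Complex.} 36 (2023).

\bibitem{Yong} J.~Yong.
Linear-quadratic optimal control problems for mean-field stochastic differential
equations. \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\end{thebibliography}

\end{document}
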